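# Approximating compromises between coverage, uniformity and the ϵ-indicator with three or more objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies how to select $k$ points from an explicitly given non-dominated set so that they perform well under several quality measures at once. For two objectives, all optimal compromises between coverage, uniformity and the ϵ-indicator are known to be computable in polynomial time. For any number of objectives, we give a polynomial-time algorithm that matches every attainable pair of coverage and ϵ-indicator values, within a factor 3 on the former and a power $\mathcal O(\log k)$ of the latter. This power is optimal up to a factor $\log\log k$: under the exponential time hypothesis, a power $\Omega(\log k/\log\log k)$ is necessary for three objectives, where each measure alone admits a constant guarantee. If the number of objectives is fixed and their values are normalized to $[1,2]$, uniformity can be included with constant-factor losses, and the lower bound holds from four objectives on. For arbitrary data, constant guarantees on all three measures are obtained in time $2^{\mathcal O(k\log^2k)}$ times a polynomial.

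*Keywords:* multiobjective discrete optimization, representation, approximation algorithm, threshold algorithm, hardness of approximation

## 1. Introduction

The non-dominated set of a multiobjective optimization problem is usually too large to be inspected, so a decision maker is shown only a few of its points. Three things are asked of such a *representation*. It should come close to every non-dominated point, its points should be well separated, and it should give up little in any objective. The first two requirements are measured by *coverage* and *uniformity* [1], and the third by the *ϵ-indicator* [2].

Since one subset has to meet all three requirements, Vaz, Paquete, Fonseca, Klamroth and Stiglmayr [3] treated its selection as a multiobjective problem of its own. They computed all optimal compromises in polynomial time for two objectives, using the linear order of a biobjective non-dominated set. They asked for approximation algorithms for more objectives, and for a better understanding of how the measures interact.

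Much is known about the measures taken separately. Coverage and uniformity are NP-hard to optimize for three objectives [4], but the farthest-point rule is within a factor 2 of both optima in any dimension [5, 6]. Optimizing the ϵ-indicator is an asymmetric $k$-center problem. That problem has an $\mathcal O(\log^*k)$-approximation [7, 8], which is best possible for general distances [9]. Hence the optimal ϵ-indicator can be reached up to a power $\mathcal O(\log^*k)$, and Diakonikolas and Yannakakis [10] obtain a constant power for three objectives.

These algorithms return different subsets, and their guarantees do not combine. Constant factors are known for $k$-center under a matroid constraint [11] and under two metrics at once [12], but they rely on symmetric distances. The kernels of Bazgan, Jamain and Vanderpooten [13] combine ϵ-dominance with a spacing condition, which is itself defined by approximate dominance. We know of no earlier approximation guarantee, beyond two objectives, for the three compromise problems of [3] that involve the ϵ-indicator.

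Table 1 lists our results for these problems. Here $\alpha$ and $\gamma$ are the factors lost in coverage and uniformity, and $\beta$ is the power to which the ϵ-indicator is raised. The parameter $\kappa$ compares absolute with relative distances. It is bounded by a constant when a fixed number of objectives is normalized to $[1,2]$.

| Problem | Polynomial time | Time $2^{\mathcal O(k\log^2k)}\cdot$ polynomial | Lower bound on $\beta$ in polynomial time |
|---|---|---|---|
| Coverage – ϵ-indicator | $\alpha=3$, $\beta=\mathcal O(\log k)$ | $\alpha=3$, $\beta=3$ | $\Omega(\log k/\log\log k)$ |
| ϵ-indicator – uniformity | $\beta=\mathcal O(\kappa\log k)$, $\gamma=4$ | $\beta=3$, $\gamma=5$ | $\Omega(\log k/\log\log k)$ |
| All three measures | $\alpha=5$, $\beta=\mathcal O(\kappa\log k)$, $\gamma=4$ | $\alpha=3$, $\beta=3$, $\gamma=5$ | $\Omega(\log k/\log\log k)$ |

Table 1: The algorithms are deterministic and allow any number of objectives. The lower bounds assume the exponential time hypothesis. They hold for three objectives, and for four normalized objectives, even with exponentially large $\alpha$ and $\gamma$.

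The guarantees are relative to compromises that some $k$-subset attains. The lower bounds therefore describe a computational obstacle: a subset that is good in both measures exists, but nothing comparable can be found efficiently. For two objectives, coverage and the ϵ-indicator are handled by almost the same algorithms [3]. For three, requiring both raises the best achievable power from a constant to $(\log k)^{1-o(1)}$.

Section 2 fixes the notation. Section 3 treats coverage together with the ϵ-indicator, and Section 4 adds uniformity. Section 5 proves the lower bounds. Section 6 discusses extensions and the remaining gaps.

## 2. Definitions and Notation

### 2.1. Optimality concepts

All $d$ objectives are maximized. The input is a set $B$ of $n$ vectors $b=(b^1,\dots,b^d)$ with positive rational components, and an integer $k$ with $2\le k<n$. The set is non-dominated: for distinct $a,b\in B$, there is an $i$ with $b^i>a^i$. We call $B$ *normalized* if $B\subset[1,2]^d$. Distances are measured in a fixed $p$-norm, where $p$ is a positive integer or $\infty$. A set is *$u$-separated* if any two of its points are at distance at least $u$.

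### 2.2. Quality measures

Let $\epsilon(r,b)=\max_i b^i/r^i$. The coverage, ϵ-indicator and uniformity of $R\subseteq B$ are

$$I_C(R)=\max_{b\in B}\min_{r\in R}\|r-b\|,\qquad I_\epsilon(R)=\max_{b\in B}\min_{r\in R}\epsilon(r,b),\qquad I_U(R)=\min_{\substack{r,r'\in R\\ r\ne r'}}\|r-r'\|.$$

The first two are minimized and the third is maximized.

The *distortion* $\kappa$ of $B$ is the ratio of the largest to the smallest value of

$$\|a-b\|\,/\,\|\ln a-\ln b\|_\infty$$

over distinct $a,b\in B$, with logarithms taken componentwise. For $1\le x\le y\le2$ we have

$$(y-x)/2\le\ln(y/x)\le y-x. \tag{1}$$

Hence $\kappa\le2d^{1/p}$ for normalized sets.

### 2.3. Multiobjective representation problems

As in [3], (CEUR) is the problem of optimizing all three measures over the $k$-subsets of $B$. Problem (CER) omits uniformity, and (EUR) omits coverage. A family of $k$-subsets is an *$(\alpha,\beta,\gamma)$-approximation* of (CEUR) if, for every $k$-subset $Q\subseteq B$, it contains a set $R$ with

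$$I_C(R)\le\alpha\,I_C(Q),\qquad I_\epsilon(R)\le I_\epsilon(Q)^\beta,\qquad I_U(R)\ge I_U(Q)/\gamma. \tag{2}$$

For (CER) and (EUR), the inequality of the omitted measure is dropped. The use of a power follows [10]. For normalized sets, (1) shows that $\beta$ is, up to a factor 2, the approximation ratio for the relative error $I_\epsilon-1$.

### 2.4. General properties

Each measure takes at most $n^2$ values, so all triples of values can be tried. Until the end of Section 4 we therefore fix an unknown $k$-subset $Q$ and assume that the thresholds

$$c=I_C(Q)>0,\qquad \rho=I_\epsilon(Q)>1,\qquad u=I_U(Q)>0$$

are known. It suffices to compute one set $R$ that satisfies (2). If no subset attains the thresholds, a run is abandoned as soon as one of its steps fails.

Put $\delta(a,b)=\log_\rho\epsilon(a,b)$. This function is non-negative on $B$ and satisfies the triangle inequality, but it is not symmetric. Let

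$$N_s(b)=\{a\in B:\delta(a,b)\le s\}.$$

Then $Q$ meets $N_1(b)$ for every $b\in B$.

The first proposition is the usual packing argument for $k$-center; see, for example, [11]. Let $Z\subseteq B$ be a maximal set with pairwise distances greater than $2c$, and let $D_z=\{b\in B:\|b-z\|\le c\}$ for $z\in Z$.

**Proposition 2.1.** *The balls $D_z$ are pairwise disjoint and each meets $Q$, so $|Z|\le k$. Every set $R$ that meets all of them has $I_C(R)\le3c$.*

Proof. Disjointness follows from the choice of $Z$, and $Q$ meets each ball because $I_C(Q)=c$. Every point of $B$ is within $2c$ of some $z\in Z$, and hence within $3c$ of every point of $D_z$. □

The second proposition reduces the number of points that matter for the ϵ-indicator. The idea of covering the weight of a fractional solution is due to Archer [8].

**Proposition 2.2.** *A set $W\subseteq B$ with $|W|\le\lceil k\ln k\rceil\le k^2$ that meets $N_2(b)$ for every $b\in B$ can be computed in polynomial time.*

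Proof. By linear programming, find weights $x_a\ge0$ with $x(B)\le k$ and $x(N_1(b))\ge1$ for all $b$. The incidence vector of $Q$ shows that they exist. Start with $W=\emptyset$, and let $U$ denote the set of points $b$ with $N_1(b)\cap W=\emptyset$. We have

$$\sum_{a\in B}x_a\cdot x(\{b\in U:a\in N_1(b)\})=\sum_{b\in U}x_b\cdot x(N_1(b))\ge x(U).$$

So adding a suitable point to $W$ decreases $x(U)$ by at least $x(U)/k$. After $\lceil k\ln k\rceil$ such steps, $x(U)\le k(1-1/k)^{k\ln k}<1$. Every $N_1(b)$ then contains a point $a\notin U$, and $W$ meets $N_1(a)\subseteq N_2(b)$. □

We also use two standard facts about matroids [14].

- **(M1)** If $S$ and $T$ are independent, there are pairwise disjoint sets $\pi(q)\subseteq S\setminus T$, for $q\in T$, each with at most one element, such that $(S\setminus\pi(q))\cup\{q\}$ is independent. This is Brualdi's exchange theorem, applied to bases that contain $S$ and $T$.
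- **(M2)** Given a family of disjoint subsets of the ground set, the subfamilies that have an independent system of representatives are the independent sets of a matroid (Rado, Perfect). Such a system is found, or shown not to exist, by matroid intersection.

## 3. The Coverage – ϵ-Indicator Representation Problem

Coverage will be enforced by a matroid constraint. We first replace the ϵ-indicator by hitting constraints of two kinds: disjoint sets, which can be absorbed into the matroid, and overlapping sets that $Q$ meets many times. A local search then hits all sets of the second kind. Throughout, let

$$t=\lceil16\log_2k\rceil+2.$$

### 3.1. Hitting set formulation

Call $v\in B$ *closed* if $\delta(v,a)\le2t$ for all $a\in N_1(v)$. This relaxes the center-capturing vertices of Panigrahy and Vishwanathan [7]. Choose a maximal set $V$ of closed points whose sets $N_1(v)$ are pairwise disjoint, and call these sets *cores*. Call $w\in W$ *remote* if $\delta(v,w)>4t+1$ for all $v\in V$. For each remote $w$, call $N_{2t}(w)$ a *wide set*. All of these sets are computed without knowing $Q$.

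**Proposition 3.1.** *The following statements hold.*

1. *Every core meets $Q$, and $\delta(a,a')\le2t+1$ for all $a,a'$ in the same core.*
2. *Every wide set is disjoint from the cores and contains at least $t$ points of $Q$.*
3. *If $R$ meets all cores and all wide sets, then $I_\epsilon(R)\le\rho^{4t+4}$.*

Proof. Statement 1 holds because $Q$ meets $N_1(v)$ and $\delta(a,a')\le\delta(a,v)+\delta(v,a')\le1+2t$ for $a,a'\in N_1(v)$.

For statement 2, let $w$ be remote. A point of $N_{2t}(w)$ in a core $N_1(v)$ would give $\delta(v,w)\le4t$, so there is none. Moreover, $N_{2t}(w)$ contains no closed point $v'$. Otherwise, by maximality of $V$, the set $N_1(v')$ would meet some core $N_1(v)$. This would give $\delta(v,v')\le2t+1$ and $\delta(v,w)\le4t+1$.

Consider the directed graph on $Q$ with an arc $(q,q')$ whenever $\delta(q,q')\le2$. Fix $q_0\in Q\cap N_1(w)$, and let $P$ be the set of nodes from which $q_0$ is reachable. If $|P|\ge t$, a backward breadth-first search finds $t$ nodes that reach $q_0$ by at most $t-1$ arcs. They all lie in $N_{2t}(w)$, as required.

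Suppose that $|P|<t$. No arc enters $P$, so $P$ contains a strongly connected component that no arc enters. Let $v'$ be a node of this component. It reaches $q_0$ by fewer than $t$ arcs, so $v'\in N_{2t}(w)$. Let $a\in N_1(v')$, and choose $q\in Q\cap N_1(a)$. Then $\delta(q,v')\le2$, so $q$ lies in the same component as $v'$. Hence $v'$ reaches $q$ by fewer than $t$ arcs, and $\delta(v',a)\le2(t-1)+1$. Thus $v'$ is a closed point of $N_{2t}(w)$, a contradiction.

For statement 3, note that $R$ meets $N_{4t+2}(w)$ for every $w\in W$. This is immediate if $w$ is remote. Otherwise, use a point of $R$ in a core $N_1(v)$ with $\delta(v,w)\le4t+1$. By Proposition 2.2, $R$ meets $N_{4t+4}(b)$ for every $b\in B$. □

### 3.2. Local search

The next procedure uses a potential that rewards hitting a set repeatedly, as does the local search of Filmus and Ward [15] for maximum coverage. Here every set has to be hit, and the chosen points have to stay apart. Inserting one point may force the removal of many neighbors. We limit the damage by counting, in each set, only hits that are separated at a larger scale.

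**Proposition 3.2.** *Let a matroid on $E\subseteq B$ with a polynomial-time independence test be given, together with a number $\lambda>0$ and sets $A_1,\dots,A_m\subseteq B$, where $m\le k^2$. Suppose that some independent, $\lambda$-separated set $T\subseteq E$ with $|T|\le k$ satisfies $|T\cap A_j|\ge t$ for all $j$. Then an independent, $\lambda/4$-separated set $S$ that meets every $A_j$ can be computed in polynomial time.*

Proof. We may assume that $m\ge1$. The algorithm maintains an independent, $\lambda/4$-separated set $S$ and, for each $j$, a $\lambda/2$-separated set $H_j\subseteq S\cap A_j$. Initially all these sets are empty. With $s_j=|H_j|$, the potential is

$$\Phi=\sum_{j=1}^m2^{-s_j}.$$

A *move* is given by a point $a\in E$ and a set $F\subseteq S\setminus\{a\}$ with $|F|\le1$. It has three steps.

1. Mark each $j$ such that $a\in A_j$ and $\|a-h\|\ge\lambda/2$ for all $h\in H_j$.
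2. Delete from $S$, and from all $H_j$, the set $F$ and all points other than $a$ at distance less than $\lambda/4$ from $a$.
3. Add $a$ to $S$, and to $H_j$ for each marked $j$.

A move preserves the separation conditions. It is *admissible* if the new set $S$ is independent. While $\Phi\ge1$, the algorithm performs an admissible move that decreases $\Phi$ the most.

To bound this decrease, consider the moves $(q,\pi(q))$, for $q\in T$, given by (M1). All of them are admissible. Fix $j$, and let

$$X=\{q\in T:\|q-h\|<\lambda/2\text{ for some }h\in H_j\},\qquad Y=\{q\in T:\pi(q)\cap H_j\ne\emptyset\}.$$

We have $|X|\le s_j$ because $T$ is $\lambda$-separated, and $|Y|\le s_j$ because the sets $\pi(q)$ are disjoint.

Since $H_j$ is $\lambda/2$-separated, at most one of its points is at distance less than $\lambda/4$ from $q$, and none is if $q\notin X$. So the move of $q$ deletes at most $f_q$ points of $H_j$, where $f_q\in\{0,1,2\}$ counts how many of $X,Y$ contain $q$. It increases the term $2^{-s_j}$ by at most

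$$(2^{f_q}-1)\,2^{-s_j}\le\tfrac32f_q\,2^{-s_j}.$$

These increases sum to at most $3s_j2^{-s_j}$. On the other hand, at least $t-2s_j$ points of $T\cap A_j$ lie outside $X\cup Y$, and each of their moves halves the term. If $\Delta_q$ denotes the change of $\Phi$ under the move of $q$, we obtain

$$\sum_{q\in T}\Delta_q\le\sum_{j=1}^m2^{-s_j}\left(4s_j-\frac t2\right). \tag{3}$$

The numbers $y_j=2^{-s_j}/\Phi$ form a probability distribution, whose entropy is at most $\log_2m$. As $\Phi\ge1$,

$$\sum_jy_js_j=\sum_jy_j\log_2\frac1{y_j}-\log_2\Phi\le\log_2m\le2\log_2k.$$

The right-hand side of (3) is therefore at most $(8\log_2k-t/2)\Phi\le-\Phi$. Hence some admissible move decreases $\Phi$ by at least $\Phi/k$. Since initially $\Phi=m$, the algorithm stops after $\mathcal O(k\log k)$ moves. Then $\Phi<1$, so every $H_j$ is non-empty. □

### 3.3. Threshold approach

We now combine the two kinds of constraints. Let $\Delta$ be the largest diameter of a core in the norm $\|\cdot\|$, with $\Delta=0$ if there are no cores.

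**Proposition 3.3.** *Let a matroid on $B$ with a polynomial-time independence test be given, in which $Q$ is independent. Then an independent set $R_0$ with $I_\epsilon(R_0)\le\rho^{4t+4}$ can be computed in polynomial time. If $u\ge3\Delta$, the computed set is also $u/4$-separated.*

Proof. Let $T$ consist of the points of $Q$ outside the cores. If $u<3\Delta$, let $E$ be the set of all points outside the cores, and let $\lambda$ be the smallest distance between two points of $B$. If $u\ge3\Delta$, let $E$ be the set of points at distance at least $u/4$ from every core, and let $\lambda=u$.

Each core contains a point of $Q$. In the second case, the points of $T$ are therefore at distance at least $u-\Delta\ge u/4$ from every core, and distinct cores are at distance at least $u-2\Delta\ge u/4$. In both cases, $T$ is a $\lambda$-separated subset of $E$.

Apply (M2) to the family formed by the cores and the singletons of $E$. The cores and the singletons of $T$ have a system of representatives inside $Q$, so together they are independent in the resulting matroid. Contract the cores. This gives a matroid on $E$ in which a set is independent exactly if it extends, by one point from each core, to an independent set of the given matroid. In particular, $T$ is independent.

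By Proposition 3.1, each of the at most $k^2$ wide sets contains at least $t$ points of $T$. Proposition 3.2 yields an independent, $\lambda/4$-separated set $S\subseteq E$ that meets all wide sets. Let $R_0$ be its extension by one point from each core. The bound on $I_\epsilon(R_0)$ follows from Proposition 3.1. If $u\ge3\Delta$, the separation of $R_0$ follows from that of $S$, the choice of $E$, and the distance between cores. □

**Theorem 3.4.** *For any number of objectives, (CER) can be approximated in polynomial time with $\alpha=3$ and $\beta=4t+4=\mathcal O(\log k)$.*

Proof. Call $S\subseteq B$ independent if

$$|S|+|\{z\in Z:S\cap D_z=\emptyset\}|\le k. \tag{4}$$

These sets form a matroid, since they are the partial transversals of the family consisting of the balls $D_z$ and $k-|Z|$ copies of $B$. By Proposition 2.1, $Q$ is independent. Compute $R_0$ by Proposition 3.3, and put

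$$R_1=R_0\cup\{z\in Z:R_0\cap D_z=\emptyset\}.$$

Then $|R_1|\le k$, $I_C(R_1)\le3c$ and $I_\epsilon(R_1)\le\rho^{4t+4}$. Adding arbitrary points to reach cardinality $k$ worsens neither measure. □

## 4. The Coverage – ϵ-Indicator – Uniformity Representation Problem

This section gives two algorithms for (CEUR). Both also apply to (EUR), by ignoring the guarantee on coverage.

### 4.1. Threshold approach

Proposition 3.3 already keeps the points apart when the cores are small compared with $u$. In the opposite case, $u$ is so small that close points can be discarded at a moderate cost in the ϵ-indicator.

**Theorem 4.1.** *For any number of objectives, (CEUR) can be approximated in polynomial time with*

$$\alpha=5,\qquad\beta=4t+4+\kappa(2t+1)=\mathcal O(\kappa\log k),\qquad\gamma=4.$$

*In particular, $\beta=\mathcal O(\log k)$ for normalized sets if $d$ is fixed or $p=\infty$.*

Proof. Compute $R_0\subseteq R_1$ as in Theorem 3.4. Scan $R_1$, starting with the points of $R_0$, and keep a point if its distance to all previously kept points is at least $u/4$. Let $R_2$ be the set of kept points.

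*Coverage.* If $u<8c$, each discarded point is within $2c$ of $R_2$, so $I_C(R_2)\le5c$. If $u\ge8c$, choose for each $q\in Q$ a point of $R_1$ within $3c$ of $q$. These $k$ points have pairwise distances at least $u-6c\ge u/4$. They therefore make up all of $R_1$, and nothing is discarded.

*ϵ-indicator.* If $u\ge3\Delta$, then $R_0\subseteq R_2$ by Proposition 3.3. Let $u<3\Delta$. Since $\|\ln a-\ln b\|_\infty=\ln\rho\cdot\max\{\delta(a,b),\delta(b,a)\}$, there is a $\mu>0$ with

$$\mu\max\{\delta(a,b),\delta(b,a)\}\le\|a-b\|\le\kappa\mu\max\{\delta(a,b),\delta(b,a)\}$$

for all $a,b\in B$. Proposition 3.1 gives $\Delta\le\kappa\mu(2t+1)$. For each discarded point $r$, there is an $r'\in R_2$ with $\|r'-r\|<u/4<\Delta$, and thus $\delta(r',r)\le\kappa(2t+1)$. In both cases, $I_\epsilon(R_2)\le\rho^\beta$.

*Uniformity.* Any point is at distance less than $u/2$ from at most one point of $Q$. So, as long as fewer than $k$ points are chosen, some point of $B$ is at distance at least $u/2$ from all of them. Repeatedly adding a farthest point extends $R_2$ to a $u/4$-separated $k$-subset. □

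### 4.2. Enumeration for small representations

Both the logarithm and the dependence on $\kappa$ disappear if the running time may be exponential in $k$. The second half of the following proof uses an enumeration idea from fair max-min diversification [16].

**Theorem 4.2.** *For any number of objectives, a $(3,3,5)$-approximation of (CEUR) can be computed in time $2^{\mathcal O(k\log^2k)}$ times a polynomial in the input size.*

Proof. Write $Q=\{q_1,\dots,q_k\}$. Enumerate all assignments of an index in $\{1,\dots,k\}$ to each of the sets $N_1(w)$, $w\in W$, and $D_z$, $z\in Z$. Let $C_i$ be the intersection of the sets with index $i$, or $B$ if there are none. For some assignment, $q_i\in C_i$ for all $i$. By Propositions 2.1 and 2.2, a set that meets every $C_i$ has coverage at most $3c$ and ϵ-indicator at most $\rho^3$.

Greedily build a $2u/5$-separated set $T_i\subseteq C_i$, stopping when it is maximal or has $k$ points. If $|T_i|<k$, it contains a point at distance less than $2u/5$ from $q_i$. These points are $u/5$-separated. Hence, by trying at most $k^k$ combinations, we find $u/5$-separated representatives of all sets $T_i$ with $|T_i|<k$.

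Treat the remaining indices one at a time. Each of the fewer than $k$ points already chosen is at distance less than $u/5$ from at most one of the $k$ points of $T_i$. So some point of $T_i$ can be added without violating the separation. In total, at most $k^{|W|+|Z|+k}=2^{\mathcal O(k\log^2k)}$ cases are examined. □

## 5. Hardness of Compromising between Quality Measures

We use the exponential time hypothesis (ETH) in the form given by the sparsification lemma [17]: satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.

**Theorem 5.1.** *Fix $d\ge3$, or fix $d\ge4$ and restrict the input to normalized sets. Consider algorithms that approximate (CER) with $\alpha\le2^n$, or (EUR) with $\gamma\le2^n$.*

1. *Unless P = NP, no polynomial-time algorithm achieves a constant $\beta$.*
2. *There is an absolute constant $c_0>0$ such that, under ETH, no polynomial-time algorithm achieves $\beta\le c_0\log k/\log\log k$ for all sufficiently large $k$.*

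*The same statements therefore hold for (CEUR).*

The instances have $h$ levels, each of which covers the next, as in the hardness proof for asymmetric $k$-center [9]. Here the second quality measure limits the choice to one point from each of $k$ clusters. As a result, a single covering failure can be passed from level to level, and a reduction from exact satisfiability suffices.

### 5.1. Interval formulation

We start from covering a line with one interval out of each of several pairs. Problems of this kind were shown to be NP-hard by Arkin et al. [18]. We give the version that we need.

Let $\varphi$ be a 3-CNF formula with $s$ clauses. We may assume that each variable occurs with both signs. Create one position for each clause and one for each occurrence of a literal. Arrange these $\ell$ positions on a line, where $2s\le\ell\le4s$, so that the occurrences of each literal are consecutive. The *gadget* consists of the following pairs of intervals.

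- For each variable $x$, a *variable pair*: the interval of occurrences of $x$, and that of $\neg x$.
- For each occurrence, an *occurrence pair*: its own position, and the position of its clause.

**Proposition 5.2.** *All positions can be covered by at most one interval from each pair if and only if $\varphi$ is satisfiable.*

Proof. Given a satisfying assignment, choose the intervals of the true literals. Let the occurrences of false literals cover their own positions, and those of true literals cover their clauses.

Conversely, given a cover, make each literal true whose interval is chosen, and extend this to an assignment. Each clause is covered through one of its occurrences. The position of that occurrence must then be covered by the interval of its literal, so the literal is true. □

### 5.2. Nested formulation

Let $h\ge1$ and $L=\ell^h$. For $j=1,\dots,h$, divide $\{1,\dots,L\}$ into $\ell^{j-1}$ equal consecutive *blocks* of level $j$. Divide each block into $\ell$ equal consecutive *sub-blocks*. In each block, place a copy of the gadget with the sub-blocks as positions. Its intervals have *level* $j$, and each of its pairs is a *class*.

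There are two further classes. One consists of the *root* $\{1,\dots,L\}$, of level 0. The other consists of the *leaves* $\{0\},\{1\},\dots,\{L\}$, of level $h+1$. Intervals in different classes count as different even if they coincide as sets. Let $k$ be the number of classes and $n$ the number of intervals. Then

$$\ell^{h-1}\le k<n=\mathcal O(\ell^h). \tag{5}$$

Number the classes from 1 to $k$ by increasing level, with variable pairs before occurrence pairs within a level. Two properties hold.

- **(P1)** The intervals of a class are pairwise disjoint.
- **(P2)** No interval properly contains an interval of an earlier class.

For (P2), note that the intervals of the variable pairs of one level are pairwise disjoint. Those of the occurrence pairs are single sub-blocks, and each interval of a later level is $\{0\}$ or lies inside a sub-block.

A *selection* contains at most one interval from each class. It is *complete* if every leaf is contained in a selected interval other than the root.

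**Proposition 5.3.** *If $\varphi$ is satisfiable, there is a selection $Q$ of $k$ intervals such that each unselected interval is contained in a selected interval of the preceding level. If $\varphi$ is unsatisfiable, no selection is complete.*

Proof. In the first case, select the root, the leaf $\{0\}$, and in each gadget a cover with one interval from each pair. The claim follows because the sub-blocks of one level are the blocks, or the leaves, of the next.

In the second case, a complete selection would have to contain $\{0\}$, and hence no other leaf. By Proposition 5.2, the selected intervals of level 1 miss some sub-block. Inside that sub-block, the selected intervals of level 2 miss a smaller one, and so on. After $h$ steps we reach a leaf that lies in no selected interval except possibly the root. □

### 5.3. Embedding in the objective space

**Proposition 5.4.** *The intervals can be mapped, in time polynomial in $n$, to $n$ distinct points that form a non-dominated set in $\mathbb R_{>0}^3$, or alternatively in $[1,2]^4$. In both cases, there are $\Gamma>0$ and $\rho>1$ with the following properties.*

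1. *Points of one class are at distance at most $\Gamma$. Points of different classes are at distance at least $2^{n+1}\Gamma$.*
2. *If $\varphi$ is satisfiable, the selection $Q$ of Proposition 5.3 has $I_\epsilon(Q)\le\rho$.*
3. *Every non-empty selection $R$ that is not complete has $I_\epsilon(R)\ge\rho^{(h+1)/4}$.*

Proof. Let $J=\{l,\dots,r\}$ be an interval of level $j$ in class $i$.

*Three objectives.* Put $G=2^{h+2}$, $\Gamma=4kG^L$, $M=2^{n+1}\Gamma$, $\rho=4$, and

$$b(J)=\bigl(M2^j(k+i),\ (2k-i)G^{L-l},\ G^r\bigr).$$

The first component is constant on each class and grows by at least $M$ from one class to the next. The other two components sum to at most $\Gamma$. This proves property 1. Since $k\le2k-i<2k$,

$$J'\not\subseteq J\quad\Longrightarrow\quad\epsilon(b(J),b(J'))\ge G/2=2^{h+1}. \tag{6}$$

By (P1) and (6), the points of one class are pairwise incomparable. Now let $J'$ be in a later class than $J$, so that $b(J')$ has the larger first component. If $J\not\subseteq J'$, then $b(J)$ is larger in some component by (6). Otherwise the intervals coincide by (P2), and $b(J)$ has the larger second component. Hence the set is non-dominated.

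If $J'\subseteq J$ and $J'$ has level $j+1$, then $b(J')$ exceeds $b(J)$ only in the first component, and by a factor of at most 4. This proves property 2.

For property 3, take a leaf that lies in no selected interval other than the root. Its first component is at least $2^{h+1}$ times that of the root, and (6) applies to all other selected intervals. So $I_\epsilon(R)\ge2^{h+1}\ge\rho^{(h+1)/4}$.

*Four normalized objectives.* Put $\Lambda=(h+1)k$, $M=2^{n+2}\Lambda L$, $H=Mk$, and

$$y(J)=\bigl(kj+i,\ \Lambda(L-l),\ \Lambda r,\ M(k-i)\bigr),\qquad b(J)=(1,1,1,1)+y(J)/H.$$

Then $b(J)\in[1,2]^4$, and property 1 holds with $\Gamma=2\Lambda L/H$. Points of different classes are ordered oppositely by components 1 and 4. By (P1), points of one class are ordered oppositely by components 2 and 3. Hence the set is non-dominated.

If $J'\subseteq J$ and $J'$ has level $j+1$, then $y(J')$ exceeds $y(J)$ only in the first component, and by at most $2k$. By (1), property 2 holds with $\ln\rho=2k/H$.

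If $J'\not\subseteq J$, or if $J$ is the root and $J'$ a leaf, then $y(J')$ exceeds $y(J)$ by at least $\Lambda$ in some component. By (1),

$$\ln\epsilon(b(J),b(J'))\ge\frac{\Lambda}{2H}=\frac{h+1}{4}\ln\rho.$$

This proves property 3.

In both embeddings, all numbers have $\mathcal O(hL+n)$ bits, which is polynomial in $n$. □

Proof of Theorem 5.1. Use the appropriate instance of Proposition 5.4, with additional components equal to 1 if $d$ is larger. Suppose that the algorithm achieves $\beta<(h+1)/4$ on it. We claim that $\varphi$ is satisfiable if and only if the output contains a complete selection, which is easy to check.

If $\varphi$ is unsatisfiable, no complete selection exists. If it is satisfiable, then $I_C(Q)\le\Gamma$, $I_U(Q)\ge2^{n+1}\Gamma$ and $I_\epsilon(Q)\le\rho$. Let $R$ be an output set that approximates $Q$.

- For (CER), $I_C(R)\le2^n\Gamma$. So the $k$ points of $R$ meet all $k$ classes, and $R$ is a selection.
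- For (EUR), $I_U(R)\ge2\Gamma$. So again $R$ is a selection.

In both cases $I_\epsilon(R)<\rho^{(h+1)/4}$, and therefore $R$ is complete. This proves the claim.

For constant $\beta$, take $h=\lceil4\beta\rceil$. By (5), the reduction is polynomial, which proves statement 1.

For statement 2, take $h=\lceil\sqrt s\,\rceil$. By (5), $\log k=\Theta(h\log s)$ and $\log\log k=\Theta(\log s)$. Hence $(h+1)/4>c_0\log k/\log\log k$ for a suitable absolute constant $c_0$ and all large $s$. A polynomial-time algorithm with this guarantee would decide $\varphi$ in time $n^{\mathcal O(1)}=2^{\mathcal O(\sqrt s\log s)}$, contradicting ETH. □

## 6. Discussion and Conclusions

Under ETH, and with constant factors on the other measures, the best power of the ϵ-indicator achievable in polynomial time lies between $\Omega(\log k/\log\log k)$ and $\mathcal O(\log k)$. This holds for (CER) with every $d\ge3$, and for (EUR) and (CEUR) on normalized sets with every fixed $d\ge4$.

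The two lower bounds differ in one respect. The one for (CER) depends on the prescribed cardinality, since $2k$ points would allow separate solutions for the two measures to be merged. The one for (EUR) does not: its proof applies to output sets of any size.

The algorithms use only the triangle inequality for $\delta$ and, in Theorem 4.1, its distortion relative to the norm. They therefore apply to other asymmetric measures, with $\beta$ as an ordinary approximation ratio. For the additive ϵ-indicator the distortion is at most $d^{1/p}$. For the directed coverage of Boehmer and Wittmann [4], which uses $\sum_i\max\{b^i-a^i,0\}$ together with the 1-norm, it is at most 2 in every dimension. No normalization is needed in either case, and the vectors $y(J)$ give the same lower bounds for four objectives. Likewise, Proposition 3.3 gives an $\mathcal O(\log k)$-approximation for the asymmetric version of the matroid center problem [11], where $k$ is the rank.

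Three questions remain open. The first is the factor $\log\log k$ between the bounds. The second is whether the dependence on $\kappa$ in Theorem 4.1 can be removed in polynomial time. The third is the case of exactly three normalized objectives, to which the algorithms apply but neither embedding of Section 5.3 does.
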